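# Approximation schemes for continuous stop location with mixed gauges

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the placement of stops on a straight-line transportation network. Each demand point has its own covering radius and its own gauge, and a stop costs the traffic load at its location. We give polynomial-time approximation schemes for covering all demand points, for covering a prescribed population, and for maximizing the covered population within a budget. Two local conditions are assumed. First, a neighborhood of each demand point, twice as wide as a square around it that contains its catchment area, meets a bounded number of edges. Second, for each edge, the catchment areas meeting it and another edge have a bounded number of shapes, up to translation and scaling. The size of the network, the loads, the ratios between the radii and the shapes themselves are unrestricted. Under both conditions the covering problem is still NP-hard, and without either one it is APX-hard. The proof uses the fact that a shape couples two tracks through at most four affine maps, together with the amenability of the affine group of the line.

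## 1 Introduction

A new stop attracts customers from its surroundings, but it delays everyone who travels through it. Schöbel, Hamacher, Liebers and Wagner [SHLW02] modeled this conflict by the *continuous stop location problem* (CSLP). Stops may be placed anywhere on a network, each stop is charged the traffic passing through it, and all demand points have to be covered. Since access depends on the local street pattern, each demand point measures distance by its own gauge. They proved that the problem is NP-hard, and solved it when each demand point can be covered from only one edge. This leaves the case in which customers have a choice between edges.

For the Euclidean distance, exact algorithms are known on some small networks. Examples are two lines crossing at a sufficiently large angle [MMW04], and two parallel lines with unit costs and individual radii [BCD+15]. On arbitrary networks, a polynomial-time approximation scheme (PTAS) follows from [MR10] for unit costs and one common gauge, and from [LJ15] for arbitrary costs and Euclidean discs of equal radius. Maximum coverage with unit costs is treated by planarity methods in [CDRS18].

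These methods use the fact that the boundaries of two catchment areas cross at most twice. This fails as soon as gauges are mixed. Linear programming still gives a constant factor if each demand point reaches boundedly many edges [MSW06]. With unrestricted gauges, however, two tracks already encode rectangle stabbing, whose approximation thresholds are studied in [EGR26]. We know of no earlier approximation scheme for two arbitrary gauges, even on two edges with unit costs.

In this paper we give a PTAS for (CSLP) and for both partial covering variants of [SHLW02]. Its scope is as follows.

- The network may have any size, but only boundedly many edges may pass near each demand point. Here "near" is measured at the scale of that point's catchment area.
- Loads and radii are arbitrary, and gauges may be asymmetric or very elongated. At each edge, the catchment areas that also reach another edge must have boundedly many shapes.
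- Unless P = NP, neither condition can simply be omitted, and under both there is no exact polynomial algorithm and no fully polynomial scheme.

Our algorithm is a recursive local search. As in [MR10, CDRS18], its analysis cuts the difference between two solutions into small exchanges. In place of planar separators we use almost invariant sets of affine maps, in the sense of Følner [Føl55]. That amenability leads to decompositions into finite pieces is a classical principle [CFW81]. The closest combinatorial precedent we know is Klawe's result that one-dimensional affine maps do not yield expanders [Kla84].

Section 2 contains the model and the hardness results. Section 3 constructs the affine maps, and Section 4 uses them to decompose a pair of solutions. Section 5 gives the algorithm for a fixed number of tracks, and Section 6 extends it to networks of any size. We end with some open questions.

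## 2 The stop location problem with mixed gauges

Let $G=(V,E)$ be a connected plane graph with straight edges, and let $T$ be the union of its edges. A stop $s\in T$ has a rational cost $c_s\ge0$. This is the load $c_v$ if $s$ is a node $v$, and the load $c_e$ if $s$ is interior to an edge $e$.

Let $\mathcal P$ be a set of $n$ demand points. Each $p\in\mathcal P$ has an integer weight $w_p\ge0$, a radius $r_p>0$, and a gauge with unit ball $B_p$. Thus $B_p$ is compact and convex, with the origin in its interior.

**Definition 1** *The catchment area of $p$ is $C_p=p+r_pB_p$. A stop $s$ covers $p$ if $s\in C_p$. For finite $S\subseteq T$, let $\operatorname{cover}(S)$ be the set of demand points covered by $S$, and put*
$$f(S)=\sum_{s\in S}c_s,\qquad w(S)=\sum_{p\in\operatorname{cover}(S)}w_p .$$
*Two catchment areas have the same shape if they differ by a translation and a positive scaling.*

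We consider the three problems of [SHLW02].

**(CSLP)** Minimize $f(S)$ subject to $\operatorname{cover}(S)=\mathcal P$.

**(CSLP-1)** Minimize $f(S)$ subject to $w(S)\ge Q_1$.

**(CSLP-2)** Maximize $w(S)$ subject to $f(S)\le Q_2$.

As shown there, finitely many candidates suffice. Take the nodes, the midpoints of the edges, and the endpoints of the intervals $C_p\cap e$. Any other stop lies between two consecutive candidates on an edge. Both cover everything that it covers, and at least one is interior to the edge and so has the same cost.

We therefore work with a finite set $\mathcal S\subseteq T$ of *sites*. Our algorithms allow any such set, so they also apply to discrete stop location.

Write $\square(x,R)=\{y:\|y-x\|_\infty\le R\}$. We assume that the input provides the covering matrix, the order of the sites along each edge, and rational $p$ and $R_p$ with $C_p\subseteq\square(p,R_p)$. For rational polygons or ellipses these data are computable in polynomial time. The algorithms need no other information about the gauges.

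**Definition 2** *An instance is $(d,t)$-bounded if the following hold.*

- **(B1)** *For each $p\in\mathcal P$, the square $\square(p,2R_p)$ meets at most $d$ edges.*
- **(B2)** *For each $e\in E$, the catchment areas meeting both $e$ and some other edge have at most $t$ shapes.*

Every instance with at most $d$ edges and $t$ shapes is $(d,t)$-bounded. Large networks qualify if they are sparse at the local covering distance, which may differ between town and countryside. Deleting demand points or sites preserves both conditions.

We first determine what can be expected of an algorithm. The reductions use a standard fact: subdividing an edge by $2k$ new vertices increases the minimum size of a vertex cover by exactly $k$. Moreover, any vertex cover of the new graph can be converted into one of the old graph that is smaller by at least $k$.

**Theorem 1** *(CSLP) with unit costs is NP-hard on networks consisting of two parallel edges and one connecting edge. This holds even if each demand point uses either the Euclidean distance with radius $1$ or the rectangular distance with radius $5/4$.*

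**Proof:** Vertex cover is NP-hard on planar graphs of maximum degree three [GJ77]. Such a graph has a plane orthogonal grid drawing of polynomial size, computable in polynomial time [Val81].

Scale the drawing by five. In each purely vertical edge, replace the third unit step by a detour of two steps right, one step vertically and two steps left. Every edge now has two consecutive horizontal steps. Subdivide each edge at all its inner grid points. If their number is odd, omit the point between two such horizontal steps.

Vertex cover is therefore NP-hard on the resulting graphs $H$. Each edge of $H$ is a vertical unit step or a horizontal segment with no vertex in its interior. Let the abscissae lie in $[0,J]$.

Use orthonormal coordinates whose first axis has direction $(4,3)/5$. The rectangular ball of radius $5/4$ then has vertices $\pm(3/4,1)$ and $\pm(1,-3/4)$. Place two long edges on the lines $y=\pm1$ and connect them far away. Represent the vertex $(i,j)$ of $H$ by
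$$\left(\frac iJ+\frac32\Big\lfloor\frac j2\Big\rfloor,\ (-1)^j\right).$$
Different rows occupy disjoint parts of the network. Each edge of $H$ receives one demand point.

- A vertical step from an even row $j$ to row $j+1$ joins $(x,1)$ and $(x,-1)$. A unit disc meets $T$ in exactly these two points.
- A vertical step from an odd row $j$ to row $j+1$ joins $(x,-1)$ and $(x+3/2,1)$. A rectangular ball meets $T$ in exactly these two points.
- A horizontal edge becomes an interval of length at most $1$. A rectangular ball entering the strip from outside with one corner meets $T$ in exactly this interval.

A stop that does not represent a vertex covers at most one demand point, and can be moved to a vertex covering that point. Thus the minimum number of stops equals the minimum size of a vertex cover of $H$.

QED

These instances are $(3,2)$-bounded. Their optimum is an integer at most $n$, so a fully polynomial scheme is also excluded unless P = NP.

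The next two reductions are of a familiar type; compare [CG14, RSY26].

**Theorem 2** *(CSLP) is APX-hard in each of the following cases.*

1. *The network has three edges, costs are one, and arbitrary polygonal norms are allowed.*
2. *There are only two shapes, both given in the input, and the network and its loads are arbitrary.*

**Proof:** Vertex cover is APX-hard on cubic graphs [AK00]. A vertex cover of a cubic graph $H$ has size at least $|E(H)|/3$. Hence APX-hardness persists if each edge is subdivided by two or four vertices.

For the first case use a network as in Theorem 1. Put the vertices of $H$ on the upper edge. For each $uv\in E(H)$ choose a segment $[a,b]$ on the lower edge, with all these segments disjoint. Add three parallelograms meeting $T$ in $\{u,a\}$, $[a,b]$ and $\{b,v\}$, respectively. Each is the unit ball of a norm about its center. This encodes vertex cover with every edge subdivided twice.

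For the second case put vertex $i$ at $(6i,2i)$. Give it the three ports $(6i,2i)$ and $(6i\pm2,2i)$, one for each incident edge. Route the $k$-th edge horizontally to its first port, down to height $-2k$, across, up to its second port, and horizontally to its other end. Crossings are allowed. Mark all vertices, ports and bends. If a route has three inner marked points, also mark a point of odd abscissa on its bottom segment.

The marked points subdivide each edge by two or four vertices. Each resulting edge is an axis-parallel segment containing no further marked point. Thicken these segments to rectangles of one common aspect ratio, so thin that they contain no additional lattice points. This gives two shapes.

Let $G$ be a monotone path through the marked points, with node loads $1$ and edge loads $n$. A stop inside an edge can be replaced by at most $n$ nodes at no extra cost. We again obtain vertex cover in the subdivided graph.

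QED

## 3 A finite set of transition maps

In Sections 3–5 we consider a bounded part of the network, in the following form.

**Definition 3** *An $(m,t)$-system is an instance whose sites are partitioned into at most $m$ tracks. The sites of track $i$ lie on a line $\ell_i$ and have a common cost. A demand point uses a track if some site of that track covers it. The demand points using two tracks with different lines are required to have at most $t$ shapes.*

An arbitrary convex set can meet two lines in unrelated intervals. For a fixed shape the intervals are linked.

**Lemma 1** *Let $B$ be a unit ball and let $\ell\ne\ell'$ be lines. There is a set of at most four affine bijections $g:\ell\to\ell'$ with the following property. If $C$ has the shape of $B$ and meets both lines, then $g(C\cap\ell)$ meets $C\cap\ell'$ for one of these maps.*

**Proof:** We shrink $C$ inside itself until both lines support it.

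*Case 1: The lines are parallel.* Choose affine coordinates in which they are $y=0$ and $y=1$. Fix a copy $B_0$ of the shape with range of heights $[0,1]$, and fix points $(a,0),(b,1)\in B_0$. Put $g(x,0)=(x+b-a,1)$.

The range of heights of $C$ is $[-u_1,1+u_2]$ with $u_1,u_2\ge0$. If both vanish, put $C'=C$. Otherwise let $\theta=1/(u_1+u_2)$, choose $z\in C$ at height $\theta u_1$, and put
$$C'=\frac{z+\theta C}{1+\theta}. \tag{1}$$
By convexity $C'\subseteq C$. Its range of heights is $[0,1]$, so it is a horizontal translate of $B_0$. It therefore contains a point of $\ell$ together with its image under $g$.

*Case 2: The lines cross.* Take them as the coordinate axes. All our maps will fix the origin, so we may assume that $C$ does not contain it. Then $C$ contains points $(\alpha,0)$ and $(0,\beta)$ with $\alpha,\beta\ne0$. We define one map for each of the four sign patterns. After reflecting coordinates, suppose that $\alpha,\beta>0$.

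Let $B_0$ be the translate of $B$ on which both coordinates have minimum zero. If $B_0$ misses the origin, fix $(a,0),(0,b)\in B_0$, where $a,b>0$, and put $g(x,0)=(0,bx/a)$. Otherwise choose any linear bijection.

Let $-u_1$ and $-u_2$ be the minima of the coordinates on $C$, so that $u=(u_1,u_2)\ge0$. If $u=0$, put $C'=C$. Otherwise the segment from $(\alpha,0)$ to $(0,\beta)$ contains a point $z=\theta u$ with $\theta>0$, and we define $C'$ by (1).

In either case $C'\subseteq C$, and both coordinates have minimum zero on $C'$. Thus $C'=\mu B_0$ for some $\mu>0$. In particular $B_0$ misses the origin, and $C$ contains $(\mu a,0)$ and its image $(0,\mu b)$.

QED

Identify each line of an $(m,t)$-system with $\mathbb R$ by an affine coordinate, using the same coordinate for equal lines. Let $x(s)$ be the coordinate of a site $s$ on its track. Let $I_p^i\subseteq\mathbb R$ be the interval representing $C_p\cap\ell_i$.

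Lemma 1 gives a list $\Gamma$ of $q=4tm^2+1$ affine bijections of $\mathbb R$, including the identity and possibly repetitions, such that
$$p\text{ uses tracks }i\text{ and }j\quad\Longrightarrow\quad g(I_p^i)\cap I_p^j\ne\emptyset\ \text{ for some }g\in\Gamma. \tag{2}$$

We next construct a list of maps that is almost unchanged by composition with any member of $\Gamma$. This is the usual Følner construction for metabelian groups. Its size does not depend on the coefficients of the maps.

**Lemma 2** *Let $L\ge2$ be an integer and put $M=L^{q+qL^q}$. There is a list $F$ of $M$ affine bijections of $\mathbb R$ such that, for each $g\in\Gamma$, the lists $(h\circ g)_{h\in F}$ and $F$ agree after reordering in all but at most $2M/L$ entries.*

**Proof:** Write $g_i(x)=\alpha_ix+\beta_i$ for $i=1,\dots,q$. Let $U=\{0,\dots,L-1\}^q$, and write $\alpha^u=\prod_i\alpha_i^{u_i}$ for $u\in U$. For each $u\in U$ and each function $z:U\times\{1,\dots,q\}\to\{0,\dots,L-1\}$, include in $F$ the map
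$$h_{u,z}(x)=\alpha^ux+\sum_{v\in U}\sum_{i=1}^q z(v,i)\,\alpha^v\beta_i .$$
The map $h_{u,z}\circ g_i$ is obtained by increasing both $u_i$ and the entry $z(u,i)$ by one. This operation on indices is injective. It leaves the index set only if $u_i=L-1$ or $z(u,i)=L-1$, which holds for at most a fraction $2/L$ of the indices.

QED

## 4 Decomposing a pair of solutions

A *run* is a set of consecutive sites of one track. The next lemma breaks the passage from one solution to another into exchanges of bounded cost. Any selection of these exchanges may be carried out together.

**Lemma 3** *For all $m,t$ and $0<\delta\le1$ there is an integer $K$ with the following property. Let $S,S^*$ be sets of sites in an $(m,t)$-system with costs at most $1$, and put $Z_0=f(S)+f(S^*)$. There are sets of sites $D_a,A_a$ and numbers $\Delta_a$, for $a=1,\dots,k$, with $k\le\min\{|\mathcal S|,K(Z_0+1)\}$, such that:*

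1. *The $D_a$ are pairwise disjoint, and each is the intersection of $S$ with a union of at most $K$ runs. Moreover, $f(D_a)\le K$ and $f(A_a)\le K$.*
2. *$\sum_a f(D_a)\ge f(S)-\delta Z_0$ and $\sum_a f(A_a)\le f(S^*)+\delta Z_0$.*
3. *$\sum_a\Delta_a\ge w(S^*)-w(S)$, and every index set $J$ satisfies*
$$w\Big(\big(S\setminus\bigcup_{a\in J}D_a\big)\cup\bigcup_{a\in J}A_a\Big)\ \ge\ w(S)+\sum_{a\in J}\Delta_a .$$

**Proof:** Put $L=\lceil24q^2m/\delta\rceil$, take $F$ and $M$ from Lemma 2, and let
$$K_0=M(L+m),\qquad K=3qmK_0 .$$

*Step 1: Cells.* For each $h\in F$ and $s\in S\cup S^*$, place mass $c_s$ at $h(x(s))$. The total mass is at most $MZ_0$. Each point carries mass at most $Mm$, because at most $m$ sites share a coordinate.

Scan $\mathbb R$ from left to right, closing an interval whenever its mass reaches $ML$. This partitions $\mathbb R$ into *cells* of mass at most $K_0$, using at most $Z_0/L$ dividing points.

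*Step 2: Labels.* For $y\in\mathbb R$ define
$$\Theta(y)=\big\{(X,j): X\text{ is a cell and }1\le j\le|\{h\in F:h(y)\in X\}|\big\},$$
counting members of $F$ with multiplicity. Then $|\Theta(y)|=M$. Order all pairs $(X,j)$ with $1\le j\le M$ uniformly at random. The *label* $\lambda(y)$ is the first element of $\Theta(y)$; this is min-wise sampling [BCFM00]. A site $s$ receives the label $\lambda(x(s))$.

If $s$ has label $(X,j)$, then $h(x(s))\in X$ for some $h\in F$. Hence the sites of $S\cup S^*$ with any one label cost at most $K_0$ in total.

Suppose that the lists of cells containing $(h(y))_{h\in F}$ and $(h(y'))_{h\in F}$ agree, after reordering, in all but $\kappa$ entries. The labels differ exactly when the first element of $\Theta(y)\cup\Theta(y')$ lies in the symmetric difference. Thus
$$\Pr[\lambda(y)\ne\lambda(y')]\le 2\kappa/M. \tag{3}$$

Call a site $s$ *stable* if $\lambda(g(x(s)))=\lambda(x(s))$ for all $g\in\Gamma$. By Lemma 2 and (3), a site is unstable with probability at most $4q/L$.

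For a label $a$, put $\Omega_a=\lambda^{-1}(a)$ and let $\nu_a$ be the number of boundary points of $\Omega_a$. For $z\in\mathbb R$, let $\kappa(z)$ count the $h\in F$ that map $z$ to a dividing point. Then $\sum_z\kappa(z)\le MZ_0/L$, and $\lambda$ is locally constant wherever $\kappa(z)=0$.

By (3), the label immediately to the left of $z$ differs from $\lambda(z)$ with probability at most $2\kappa(z)/M$. The same holds on the right. Each such event makes $z$ a boundary point for two labels. Therefore $\sum_a\nu_a$ has expectation at most $8Z_0/L$. We can thus fix an order for which
$$\Xi:=\sum_a\nu_a+f(\{s\in S:s\text{ is unstable}\})\le\frac{12qZ_0}{L}\le\frac{\delta Z_0}{2qm}. \tag{4}$$

*Step 3: Exchanges.* We use one index for each label carried by a site. There are at most $|\mathcal S|$ such labels, and at most $M(Z_0/L+1)\le K(Z_0+1)$.

If $\nu_a>K_0$, let $D_a=\emptyset$ and let $A_a$ consist of the sites of $S^*$ with label $a$.

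If $\nu_a\le K_0$, let $D_a$ consist of the stable sites of $S$ with label $a$. Let $A_a$ consist of the sites of $S^*$ with label $a$, together with the following *guards*. For every boundary point $z$ of $\Omega_a$, every $g\in\Gamma$ and every track, take the last site with coordinate at most $g^{-1}(z)$ and the first with coordinate at least $g^{-1}(z)$, where these exist. There are at most $2qm\nu_a$ guards.

In this second case, a site $s\in S$ belongs to $D_a$ exactly when $x(s)\in\bigcap_{g\in\Gamma}g^{-1}(\Omega_a)$. This set has at most $q\nu_a$ boundary points, so $D_a$ is cut out by at most $m(2q\nu_a+1)\le K$ runs. In both cases $f(D_a)\le K_0$ and $f(A_a)\le K_0+2qmK_0\le K$. This proves statement 1.

A site of $S$ lies in no $D_a$ only if it is unstable or its label satisfies $\nu_a>K_0$. The sites of $S$ with such a label cost at most $K_0<\nu_a$. Hence $\sum_af(D_a)\ge f(S)-\Xi$. Also $\sum_af(A_a)\le f(S^*)+2qm\,\Xi$. Statement 2 follows from (4).

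*Step 4: Coverage.*

**Claim:** If $p$ is covered by $D_a$ but not by $A_a$, then every site covering $p$ has label $a$.

Since $D_a\ne\emptyset$, the set $A_a$ includes its guards. Let $j$ be a track used by $p$, and let $g\in\Gamma$. The interval $I_p^j$ contains a site of track $j$. If it also contained $g^{-1}(z)$ for a boundary point $z$ of $\Omega_a$, it would contain a guard. Hence $g(I_p^j)$ contains no such boundary point. Being an interval, it is either contained in $\Omega_a$ or disjoint from it.

Now let $s\in D_a$ cover $p$, with $s$ on track $i$. Since $s$ is stable, $g(I_p^i)\subseteq\Omega_a$ for every $g\in\Gamma$. By (2), the interval $I_p^j$ meets $\Omega_a$ for every track $j$ used by $p$. Applying the previous paragraph with the identity gives $I_p^j\subseteq\Omega_a$. This proves the claim.

Assign each demand point of $\operatorname{cover}(S^*)\setminus\operatorname{cover}(S)$ to the label of one site of $S^*$ covering it. Let $\Delta_a^+$ be the weight assigned to $a$. Let $\Delta_a^-$ be the weight of those points of $\operatorname{cover}(S)\setminus\operatorname{cover}(S^*)$ whose covering sites all have label $a$. With $\Delta_a=\Delta_a^+-\Delta_a^-$ we obtain $\sum_a\Delta_a\ge w(S^*)-w(S)$.

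Carrying out the exchanges in $J$ gains weight at least $\sum_{a\in J}\Delta_a^+$. A demand point that is lost is covered by $D_a$ but not by $A_a$, for some $a\in J$. By the claim, all its covering sites have label $a$. None of them belongs to $S^*$, since it would then belong to $A_a$. So this point is counted in $\Delta_a^-$, which proves statement 3.

QED

## 5 Local search on a fixed number of tracks

An exchange of bounded cost may still involve very many stops on cheap tracks. We therefore enumerate only its insertions on the most expensive track and find the others recursively. For $Z\ge0$ put
$$w^*(Z)=\max\{w(S):S\subseteq\mathcal S,\ f(S)\le Z\}.$$

**Theorem 3** *Fix $m,t$ and $0<\varepsilon\le1$. Given an $(m,t)$-system and a budget $Z\ge0$, one can find in polynomial time a set $S$ of sites with $f(S)\le(1+\varepsilon)Z$ and $w(S)\ge w^*(Z)$.*

**Proof:** Let $\delta=\varepsilon/(10m)$, take $K$ from Lemma 3, and put
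$$K'=K\lceil24K^2/\delta\rceil,\qquad\varepsilon_j=j\varepsilon/m .$$
By induction on $j\le m$ we construct an algorithm for at most $j$ tracks with cost guarantee $(1+\varepsilon_j)Z$.

If no site has positive cost, return all sites. This includes $j=0$. Otherwise scale the costs and $Z$ so that the largest cost is $1$, and call one track of cost $1$ the *top track*. Starting from $S=\emptyset$, consider the following moves.

1. Delete from $S$ its sites in at most $K'$ runs. Then insert at most $K'$ sites of the top track. Call the result $S'$, and discard it if $f(S')>(1+\varepsilon_j)Z$.
2. Remove the top track and the demand points covered by $S'$. Apply the algorithm for $j-1$ tracks with budget
$$Z'=\frac{(1+\varepsilon_j)Z-f(S')}{1+\varepsilon_{j-1}},$$
and add its output to $S'$.

Every move produces a set of cost at most $(1+\varepsilon_j)Z$. In one round we try all moves and keep a result of largest weight, or keep $S$ if none is better. Let $N=|\mathcal S|$.

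**Claim:** If $w(S)<w^*(Z)$, some move increases the weight by at least $(w^*(Z)-w(S))/N$.

Let $S^*$ attain $w^*(Z)$ and apply Lemma 3. Here $Z_0\le3Z$, so $k\le4K\max\{Z,1\}$. Put
$$\sigma=(1+\varepsilon_j)Z-f(S)\ge0,\qquad\varphi_a=(1+\varepsilon_{j-1})f(A_a)-f(D_a).$$
Then $-K\le\varphi_a\le2K$, and statement 2 gives
$$\sum_a\varphi_a\le(1+\varepsilon_{j-1})Z-f(S)+9\delta Z=\sigma-\delta Z .$$

We combine the exchanges into bundles that respect the budget; a related balancing step occurs in [CDRS18]. Let $b=\max\{1,\lfloor\delta Z/(3K)\rfloor\}$. Pad the list of the $\varphi_a$ with zeros up to the next multiple of $b$, sort it, and deal it cyclically into $b$ bundles. By telescoping, any two bundle sums differ by at most $3K$.

Each bundle sum is at most $\sigma$. This is immediate for $b=1$. For $b>1$ it follows from
$$\frac{\sigma-\delta Z}{b}+3K\le\frac\sigma b .$$
Since $b\ge\delta\max\{Z,1\}/(6K)$, each bundle contains at most $\lceil24K^2/\delta\rceil$ exchanges.

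At most $N$ bundles contain an exchange. By statement 3, one of them, say $J$, satisfies
$$\sum_{a\in J}\Delta_a\ge\frac{w^*(Z)-w(S)}N .$$
Put $D=\bigcup_{a\in J}D_a$ and $A=\bigcup_{a\in J}A_a$, and let $A'$ be the part of $A$ on the top track. The set $D$ is cut out by at most $K'$ runs, and $|A'|\le f(A)\le K'$. As the $D_a$ are disjoint, the bound on the bundle sum yields
$$(1+\varepsilon_{j-1})f(A)\le\sigma+f(D).$$
Thus $S'=(S\setminus D)\cup A'$ is allowed in step 1, and its remaining budget satisfies
$$Z'\ge\frac{\sigma+f(D)-f(A')}{1+\varepsilon_{j-1}}\ge f(A\setminus A').$$
By induction, step 2 covers at least as much additional weight as $A\setminus A'$. The move therefore reaches weight at least $w((S\setminus D)\cup A)$. Statement 3 now proves the claim.

Let $W=\sum_pw_p$. We stop after $\lceil N\ln(W+1)\rceil$ rounds. By the claim, $w^*(Z)-w(S)$ is then less than one. Since weights are integers, $w(S)\ge w^*(Z)$. Each round makes $(N+1)^{O(K')}$ recursive calls and the recursion has depth at most $m$, so the running time is polynomial.

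QED

The maps $\Gamma$, the list $F$ and the random labels occur only in the analysis. The algorithm itself is deterministic.

## 6 Extending the scheme to large networks

We now reduce a $(d,t)$-bounded instance to systems with boundedly many tracks. We use the shifting technique of [HM85], first on the scale of the catchment areas and then on their position.

**Theorem 4** *Fix $d,t$ and $0<\varepsilon\le1$. Given a $(d,t)$-bounded instance, a finite set of sites $\mathcal S\subseteq T$ and a budget $Z\ge0$, one can find in polynomial time a set $S\subseteq\mathcal S$ with $f(S)\le(1+\varepsilon)Z$ and $w(S)\ge w^*(Z)$.*

**Proof:** If $Z=0$, take all sites of cost zero. Otherwise put $\eta=\varepsilon/5$ and $L=\lceil28/\eta\rceil$. Define the local scale
$$\rho(x)=\max_{p\in\mathcal P}\big(2R_p-\|x-p\|_\infty\big).$$
This function is $1$-Lipschitz in the maximum norm, and $\rho(p)\ge2R_p$. Whenever $\rho(x)\ge0$, the square $\square(x,\rho(x))$ lies in some $\square(p,2R_p)$ and hence meets at most $d$ edges.

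For $a,b\in\{0,\dots,L-1\}$ we partition $\mathcal P$ as follows. For $j\in\mathbb Z$ put $\tau_j=2^{a+(j+1)L}$, and let *band* $j$ consist of the points with
$$2^{-L}\tau_j\le\rho(p)<\tau_j .$$
Partition this band by the grid of half-open squares of side $L\tau_j$ having a vertex at $(b\tau_j,b\tau_j)$. The nonempty parts are the *classes*.

*Each class gives a bounded system.* Divide the grid square of a class in band $j$ into $L^24^{L+1}$ subsquares of side $2^{-L-1}\tau_j$. In each occupied subsquare choose a point $p^*$ of the class with largest $\rho$. Every point $p$ of the class in that subsquare satisfies $\|p-p^*\|_\infty\le\rho(p^*)/2$ and $R_p\le\rho(p^*)/2$. Thus $C_p\subseteq\square(p^*,\rho(p^*))$. The catchment areas of the class therefore meet at most $m_0=dL^24^{L+1}$ edges.

Make the interior sites of each such edge a track. Make each of their end nodes that is a site a separate track, on the line of an incident edge. A catchment area meeting only one edge uses only tracks on the line of that edge. By (B2), we obtain a $(3m_0,tm_0)$-system.

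*Few stops serve several classes.* Fix a site $s$ and choose $a,b$ independently and uniformly. If $s$ covers $p$, then $|\rho(s)-\rho(p)|\le R_p\le\rho(p)/2$. So the values $\rho(p)$ of the points covered by $s$ differ by a factor of at most three. These points lie in at most two bands, and in more than one with probability at most $2/L$.

Within band $j$, their mutual distances in the maximum norm are less than $\tau_j$. They occupy at most four grid squares, and for fixed $a$ they occupy more than one for at most two values of $b$. Hence $s$ serves at most eight classes, and more than one with probability at most $4/L$. The expected number of classes it serves is at most $1+28/L\le1+\eta$.

Let $S^*$ attain $w^*(Z)$, and let $S_i^*$ consist of its stops that serve class $i$. For some pair $(a,b)$ we have
$$\sum_if(S_i^*)\le(1+\eta)Z .$$
Rounding each term up to a multiple of $\eta Z/n$ gives a sum of at most $(1+2\eta)Z$.

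*The algorithm.* Try all pairs $(a,b)$. For every class, apply Theorem 3 with accuracy $\eta$ to every budget that is a multiple of $\eta Z/n$ and at most $(1+2\eta)Z$. By dynamic programming, choose one budget per class, with sum at most $(1+2\eta)Z$, maximizing the total weight covered within the respective classes.

The classes are disjoint. For the pair $(a,b)$ found above, the union of the selected solutions therefore has weight at least $w(S^*)$. For every pair, the union costs at most $(1+\eta)(1+2\eta)Z\le(1+\varepsilon)Z$. Return a union of largest weight.

QED

We can now prove the main result.

**Theorem 5** *For all fixed $d$ and $t$, each of (CSLP), (CSLP-1) and (CSLP-2) has a PTAS on $(d,t)$-bounded instances. The covering requirement or the budget is satisfied exactly.*

**Proof:** Use the candidates of Section 2 as sites. Feasibility of (CSLP-1) is tested by opening all of them. Apply Theorem 4 with $Z=0$ and with a geometric sequence of budgets of ratio $1+\varepsilon$, starting at the least positive cost and ending once $f(\mathcal S)$ is reached or passed. The cheapest output of weight at least $Q_1$ costs at most $(1+\varepsilon)^2$ times the optimum. Problem (CSLP) is the case $w_p=1$ and $Q_1=n$.

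For (CSLP-2) we use the usual partial enumeration for knapsack problems. Let $S^*$ be optimal and put $k=\lceil1/\varepsilon\rceil$. If $|S^*|\le k$, enumeration finds an optimum. Otherwise order $S^*$ greedily by additional covered weight, and let $H$ consist of its first $k$ stops. By trying all possibilities we may assume that $H$ is known. Every other stop of $S^*$ adds at most $w(H)/k$ to the weight covered by $H$.

Delete the demand points covered by $H$, and then all sites that cover remaining weight greater than $w(H)/k$. Apply Theorem 4 with $Z=Q_2-f(H)$. Its output $S$ costs at most $(1+\varepsilon)Z$ and covers remaining weight $W'\ge w(S^*)-w(H)$.

Assign each newly covered demand point to one stop of $S$. Sort the stops by decreasing ratio of assigned weight to cost, with free stops first, and keep the longest prefix of cost at most $Z$. If this prefix is not all of $S$, then together with the next stop it carries assigned weight at least $W'/(1+\varepsilon)$. That stop carries at most $w(H)/k\le\varepsilon w(S^*)$. Hence $H$ and the prefix respect the budget and cover weight at least $(1-2\varepsilon)w(S^*)$.

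Rescaling $\varepsilon$ completes the proof.

QED

## 7 Limitations and further research

The degree of the polynomial in Theorem 5 grows very rapidly with $d$, $t$ and $1/\varepsilon$. The theorem settles the approximability of bounded instances, but it does not give a practical algorithm.

Three questions remain open here.

- The recursion removes one cost at a time. Is there also a PTAS on a fixed number of lines carrying arbitrarily many different loads?
- The two shapes in Theorem 2 become thinner as the instance grows. Is (B1) needed for a fixed list of shapes, such as the Euclidean and rectangular balls?
- On curved tracks the transition maps need not be affine. For which curves does Lemma 3 remain true?
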